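# FAILURE AND VALIDITY OF FIRST- AND SECOND-ORDER OPTIMALITY CONDITIONS FOR CONTROL PROBLEMS WITH QUASILINEAR ELLIPTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems with box constraints, and costs convex in the control, for uniformly elliptic systems whose smooth, bounded coefficients depend on the state. In every dimension $n\ge3$ we construct a system that is uniquely solvable for all right-hand sides, together with a tracking problem whose unique solution violates Pontryagin's principle. The optimal state is bounded, but there is no integrable multiplier, not even of Fritz John type. For another cost functional, the second-order sufficient conditions hold at a control that is not locally optimal. Both kinds of conditions are shown to be valid at continuous states, hence always for $n=2$. At a discontinuous state we prove a Fritz John form of the principle outside the singular set, provided that this set does not meet the boundary and that the control does not jump between its bounds at nearby regular points.

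**Key words.** optimal control, quasilinear elliptic system, Pontryagin principle, second-order optimality conditions, partial regularity, counterexample

**AMS subject classifications.** 49K20, 35J57, 35J62

## 1. Introduction.

This paper concerns the optimal control of the quasilinear elliptic system

$$\begin{cases}-\operatorname{div}[A(x,y)\nabla y]+f(x,y)=u&\text{in }\Omega\subset\mathbb R^n,\\ y=0&\text{on }\Gamma,\end{cases}\tag{1.1}$$

where the state $y$ and the control $u$ take values in $\mathbb R^m$. Such systems describe the stationary transport of interacting quantities, for instance heat and moisture. We suppose that $A$ is uniformly elliptic and that $A$ and $f$ are bounded together with all their derivatives. The controls satisfy box constraints, and the cost is convex in the control.

For $m=1$, Casas and Tröltzsch [4] established Pontryagin's principle as well as necessary and sufficient second-order conditions. The scalar theory was later carried over to boundary controls [3], finite element approximations [5], and nonsmooth coefficients [6]. The introduction of [4] voices the expectation that the analysis extends to systems, because the essential obstacles seem to be present already for one equation. We show that this is right in two dimensions and wrong in every higher dimension.

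Two things are lost when $m>1$. The first is the comparison principle, so that states may be nonunique and the linearized operator may be singular. This difficulty is familiar from scalar problems. One minimizes over pairs $(y,u)$ and admits a multiplier $\lambda_0\ge0$ for the cost; see Lions [14], Bonnans and Casas [2], Lou and Luan [15], and the recent work of Vexler [19].

The second loss is the continuity of the state. For $n\ge3$, weak solutions can be discontinuous, by the examples of De Giorgi [8] and of Giusti and Miranda [10]. They are regular only outside a small closed set [11], [7]. We know of no earlier result that decides whether optimality conditions hold at such a state. Our answers are the following.

* **Pontryagin's principle fails for every $n\ge3$** (Theorem 4.1). In the example, the state operator is a homeomorphism from $H_0^1$ onto $H^{-1}$, every equation is controlled in all of $\Omega$, and the cost is the standard tracking functional. The solution is unique and satisfies a global quadratic growth condition. Its state is bounded and smooth except at one point. The adjoint system has a smooth solution, but this violates the minimum condition everywhere, and there is no nontrivial multiplier with $\varphi\in L^1$. In a variant with an unbounded state, $\varphi$ cannot even be a distribution on $\Omega$ (Theorem 4.2).
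* **The second-order sufficient conditions are not sufficient for $n\ge3$** (Theorem 5.2).
* **Both conditions are valid at continuous states,** and hence always for $n=2$. Here Pontryagin's principle is understood in Fritz John form (Corollary 4.5 and Theorem 5.1).
* **Pontryagin's principle survives outside the singular set** (Theorem 4.3). This needs no structural condition on the system and no information on the state at its singularities. We assume that these lie in the interior and that the control does not jump between its bounds at nearby regular points.

Other failures of multiplier rules are known. They are caused by integrands with nonstandard growth, as in Ball and Mizel [1], or by target sets of infinite codimension; cf. Li and Yong [13]. Our example has neither feature.

The mechanism is as follows. A well-posed block of the system creates a point singularity. It is built from a singular map of the type introduced by Nečas [17], in the form used by Šverák and Yan [18]. The singularity drives a radial drift in the last equation, which points inward and outward on alternating shells. The inward shells amplify perturbations so strongly that they impose a state constraint which does not appear in the problem. The outward shells force the multiplier of this hidden constraint to be nonintegrable.

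Section 2 treats the state equation and contains the construction. The control problem is introduced in section 3. Sections 4 and 5 deal with first- and second-order conditions, respectively.

*Notation.* Spaces of vector-valued functions are denoted like their scalar counterparts. Repeated spatial indices are summed, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. We write $r=|x|$, $\omega=x/|x|$, and $\mathbf e_m=(0,\dots,0,1)$. The letters $c$ and $C$ stand for positive constants that may change from line to line. An exponent $p\in(n,\infty)$ is fixed.

## 2. Study of the quasilinear system.

### 2.1. Existence and partial regularity of solutions.

The following hypotheses are in force throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded, open, and connected, with boundary $\Gamma$ of class $C^\infty$.

**(A2)** The maps $A:\bar\Omega\times\mathbb R^m\to\mathcal L(\mathbb R^{m\times n})$ and $f:\bar\Omega\times\mathbb R^m\to\mathbb R^m$ are smooth and bounded together with all their derivatives. There is $\alpha_0>0$ with

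$$A(x,y)\xi:\xi\ge\alpha_0|\xi|^2\qquad\forall\,(x,y),\ \forall\,\xi\in\mathbb R^{m\times n}.\tag{2.1}$$

We write $\operatorname{div}[A\nabla y]=\partial_i(A^{ij}\partial_jy)$ with $m\times m$ matrices $A^{ij}$, and we denote the left-hand side of (1.1) by $E(y)$. Solutions are weak solutions in $H_0^1(\Omega)$. By dominated convergence, $E:H_0^1(\Omega)\to H^{-1}(\Omega)$ is continuous.

**Proposition 2.1.** *For every $u\in H^{-1}(\Omega)$, problem (1.1) has a solution, and all solutions satisfy $\|y\|_{H_0^1}\le C(1+\|u\|_{H^{-1}})$. If $E(y_j)=u_j\to u$ in $H^{-1}(\Omega)$, then a subsequence of $\{y_j\}$ converges in $H_0^1(\Omega)$ to a solution of $E(y)=u$.*

*Proof.* Freeze the argument $y$ of $A$ and $f$. The resulting linear problem is uniquely solvable, with the stated bound, and Schauder's theorem in $L^2(\Omega)$ gives a solution.

For the last assertion, pass to a subsequence with $y_j\to y$ weakly in $H_0^1(\Omega)$ and a.e. Then $E(y)=u$. Testing the difference of the equations with $y_j-y$ gives

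$$c\|\nabla(y_j-y)\|\le\|u_j-u\|_{H^{-1}}+\|f(\cdot,y_j)-f(\cdot,y)\|+\|(A(\cdot,y_j)-A(\cdot,y))\nabla y\|\to0.\qquad\square$$

Let now $\|u\|_{L^\infty}\le M$ and $x_0\in\bar\Omega$, and put $\Omega_\rho=\Omega\cap B_\rho(x_0)$. Every solution satisfies Caccioppoli's inequality

$$\rho^{2-n}\int_{\Omega_\rho}|\nabla y|^2dx\le C\Big(\rho^{-n}\int_{\Omega_{2\rho}}|y-a|^2dx+\rho^4\Big).\tag{2.2}$$

Here $a\in\mathbb R^m$ is arbitrary if $B_{2\rho}(x_0)\subset\Omega$, and $a=0$ otherwise. We use the classical partial regularity theorem; see [11] and [9], and [7] for boundary points. The Hölder estimate given there is combined here with linear Schauder and $L^q$ theory.

**Theorem 2.2.** *There are $\varepsilon_0,\rho_0,C>0$, depending only on $\Omega$, $A$, $f$, and $M$, with the following property. If $\rho\le\rho_0$ and the left-hand side of (2.2) is at most $\varepsilon_0$, then $y\in W^{2,q}(\Omega_{\rho/2})$ for all $q<\infty$, and*

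$$\rho\|\nabla y\|_{L^\infty(\Omega_{\rho/2})}+\rho^{3/2}[\nabla y]_{C^{0,1/2}(\Omega_{\rho/2})}\le C.$$

The *regular set* $R$ of $y$ consists of the points of $\bar\Omega$ near which $y$ is continuous. The *singular set* is $\Sigma=\bar\Omega\setminus R$. By (2.2) and Theorem 2.2, $y$ is of class $W^{2,p}$ near every point of $R$. The usual covering argument gives $\mathcal H^{n-2}(\Sigma)=0$. In particular, $R$ is connected, and $\Sigma=\emptyset$ if $n=2$.

### 2.2. The linearized system.

Fix a solution $\bar y$ with bounded right-hand side, and suppose that $\Sigma\subset\Omega$. The linearized operator is

$$\mathcal Tz=-\operatorname{div}\big[A(x,\bar y)\nabla z+(A_y(x,\bar y)z)\nabla\bar y\big]+f_y(x,\bar y)z.$$

For $\xi\in\mathbb R^n\setminus\{0\}$, the matrix $\bar A[\xi]=A^{ij}(x,\bar y)\xi_i\xi_j$ is invertible by (2.1). For scalar $\zeta\in C^{1,1}$ we have, on compact subsets of $R$,

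$$\mathcal T(\zeta z)=\zeta\mathcal Tz-\partial_{ij}\zeta\,A^{ij}(x,\bar y)z+O\big(|\nabla\zeta|(|z|+|\nabla z|)\big).\tag{2.3}$$

From now on, $D$ denotes a relatively open subset of $\bar\Omega$ with $\Gamma\subset D\subset R$. We let $X(D)$ be the set of functions in $W^{2,p}(\Omega)\cap W_0^{1,p}(\Omega)$ with support in $D$.

The letter $O$ denotes a smooth open subset of $\Omega$ that contains a collar of $\Gamma$ and satisfies $\bar O\subset R$. By Sard's theorem, each compact subset of $D$ lies in $O\cup\Gamma$ for some such $O$ with $\bar O\subset D$. We put $X_O=W^{2,p}(O)\cap W_0^{1,p}(O)$, which is embedded in $C^1(\bar O)$.

**Lemma 2.3.**

(i) *For large $\Lambda$, the operator $\mathcal T+\Lambda$ and its transpose are isomorphisms from $X_O$ onto $L^p(O)$, and from $W_0^{1,q}(O)$ onto $W^{-1,q}(O)$ for $1<q<\infty$.*

(ii) *Every $z\in X(D)$ is the limit in $W^{2,p}(\Omega)$ of functions $z_j\in X(D)$ with $\mathcal Tz_j\in L^\infty(\Omega)$ and with supports in a fixed compact subset of $D$.*

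*Proof.* The coefficient $A(\cdot,\bar y)$ is of class $C^1$ on $\bar O$. The principal parts are therefore isomorphisms between the indicated spaces by linear theory [16, Chap. 6]. The remaining terms are compact. For large $\Lambda$, both operators are coercive on $H_0^1(O)$, hence injective on $X_O$ and on $W_0^{1,q}(O)$ for $q\ge2$. Fredholm theory and duality prove (i).

For (ii), choose $O$ with $\operatorname{supp}z\subset O\cup\Gamma$ and $\bar O\subset D$. Take bounded functions $h_j\to(\mathcal T+\Lambda)z$ in $L^p(O)$, and put $z_j=\zeta(\mathcal T+\Lambda)^{-1}h_j$. Here $\zeta$ is a cutoff function supported in $O\cup\Gamma$ and equal to one on $\operatorname{supp}z$. By (2.3), $\mathcal Tz_j$ is bounded. $\square$

### 2.3. A well-posed system with a singular state.

The next theorem is the basis of the counterexamples. Its last assertion is the hidden constraint.

**Theorem 2.4.** *Let $n\ge3$, $k\ge3$, $\Omega=B_1(0)$, and $m=n^3+3$. Put $K=kne^{2\pi}$ and $s(r)=K\log(1/r)$. There exist $A$ and $f=f(x)$ satisfying* (A2), *and $r_0\in(0,1/4]$, with the following properties.*

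(i) *$E:H_0^1(\Omega)\to H^{-1}(\Omega)$ is a homeomorphism. The first $m-1$ components of $y_u=E^{-1}(u)$ do not depend on $u_m$.*

(ii) *The state $\bar y=E^{-1}(0)$ is bounded and smooth in $\bar\Omega\setminus\{0\}$. It satisfies $|\nabla\bar y|\le C/r$ and $\bar y_m=0$, and its singular set is $\{0\}$.*

(iii) *The first $m-1$ components of $\mathcal Tz$ do not involve $z_m$, and*

$$(\mathcal Tz)_m=-\operatorname{div}[\nabla z_m-z_m\nabla Z].\tag{2.4}$$

*Here $Z=Z(r)$ is smooth on $(0,1]$, and $Z=s\sin\log s$ for $r\le r_0$.*

(iv) *Let $\Omega^0=\{r_0/2<r<r_0\}$. For all $u$ with $|u_i|\le1$, $1\le i\le m$, and $u_m\ge0$, we have $(y_u)_m\ge0$ and*

$$\int_{\Omega^0}(y_u)_m\,dx\le C\|y_u-\bar y\|^k.\tag{2.5}$$

We need three lemmas. For $\omega\in S^{n-1}$, define tensors in $\mathbb R^{n^3}$ by

$$\mathsf a_{ijl}=\delta_{il}\omega_j+\delta_{jl}\omega_i,\qquad\mathsf b_{ijl}=\omega_i\omega_j\omega_l,\qquad\mathsf c_{ijl}=\delta_{ij}\omega_l,$$

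$$P(\omega)=\mathsf a-\mathsf b-\tfrac1n\mathsf c,\qquad S(\omega)=(n-1)\mathsf a+2\mathsf b-2\mathsf c.$$

As functions of $x$, they belong to $H^1_{\rm loc}(\mathbb R^n)$, because $n\ge3$. The divergences of $\mathsf a,\mathsf b,\mathsf c$ in the last index are $2(\delta_{ij}-\omega_i\omega_j)/r$, $(n-1)\omega_i\omega_j/r$, and $(n-1)\delta_{ij}/r$. Thus

$$P_{ijl}=\partial_l\Big(\frac{x_ix_j}{r}-\frac rn\delta_{ij}\Big),\qquad\partial_lS_{ijl}=0.\tag{2.6}$$

The linear map $\ell(w)_i=\frac n{n^2-1}w_{ill}$ satisfies $\ell(P(\omega))=\omega$. Hence $P$ is a smooth embedding of the sphere. The potential in (2.6) is the singular map of [18], and the monotonicity in the next proof is the key observation of that paper.

**Lemma 2.5.** *There are $\tau>0$ and $F\in C_c^\infty(\mathbb R^{n^3};\mathbb R^{n^3})$, with Lipschitz constant $\kappa<1$, such that $F(P(\omega))=P(\omega)-\tau S(\omega)$ for all $\omega\in S^{n-1}$.*

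*Proof.* Let primes denote evaluation at $\omega'$, and put $t=\omega\cdot\omega'$. Then

$$\mathsf a:\mathsf a'=(2n+2)t,\quad\mathsf a:\mathsf b'=\mathsf a:\mathsf c'=2t,\quad\mathsf b:\mathsf b'=t^3,\quad\mathsf b:\mathsf c'=t,\quad\mathsf c:\mathsf c'=nt.$$

This gives $S:P'=2(n^2-n+1)t-2t^3$, and therefore

$$(S-S'):(P-P')=4(1-t)(n^2-n-t-t^2)\ge2(n-2)(n+1)|\omega-\omega'|^2.$$

Since $P$ and $S$ are Lipschitz, the map $P(\omega)\mapsto P(\omega)-\tau S(\omega)$ is a strict contraction on $\mathcal M=P(S^{n-1})$ for small $\tau$.

Compose it with the nearest point projection onto $\mathcal M$. The Lipschitz constant of this projection on the $\delta$-neighborhood of $\mathcal M$ tends to one as $\delta\to0$, so we obtain a smooth strict contraction near $\mathcal M$. Extend it by Kirszbraun's theorem, project its values onto a large ball, and multiply by a slowly varying cutoff function. The result is a compactly supported strict contraction $F_1$ that is smooth near $\mathcal M$ and has the required values on $\mathcal M$.

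Finally, let $\eta$ be a cutoff function that equals one on $\mathcal M$ and is supported where $F_1$ is smooth. Put $F=\eta F_1+(1-\eta)F_2$, where $F_2$ is a mollification of $F_1$. Then $|DF|\le\operatorname{Lip}F_1+|D\eta||F_1-F_2|$. This is uniformly less than one if the mollification is fine enough. $\square$

For $\chi\in C_c^\infty(B_{1/2})$ with $0\le\chi\le1$, consider the operator

$$E_0(w)_{ijl}=-\partial_h\big(\partial_hw_{ijl}-\chi\,\partial_l[F_{ijh}(w)]\big).\tag{2.7}$$

It has the form $-\operatorname{div}[A_0(x,w)\nabla w]$. The second term of the flux has norm at most $\kappa|\nabla w|$, so that (2.1) holds with the constant $1-\kappa$.

**Lemma 2.6.** *The function $\chi$ can be chosen equal to one on a ball $B_{r_0}$, $r_0\le1/4$, in such a way that $E_0$ is injective on $H_0^1(\Omega)$. Moreover, $E_0(P(\omega))=0$ in $B_{r_0}$.*

*Proof.* Where $\chi=1$, the flux of $P(\omega)$ is $\partial_hP_{ijl}-\partial_lP_{ijh}+\tau\partial_lS_{ijh}=\tau\partial_lS_{ijh}$. Its distributional divergence in the index $h$ vanishes by (2.6).

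Injectivity follows from a contraction argument of Cordes type. Let $E_0(w)=E_0(w')$ and $e=w-w'$. Let $\phi\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\Delta\phi=e$. Testing with $\phi$ and integrating by parts, we find

$$\|e\|^2=-\int_\Omega[F(w)-F(w')]_{ijh}\big(\chi\,\partial_h\partial_l\phi_{ijl}+\partial_l\chi\,\partial_h\phi_{ijl}\big)dx.$$

Write $\phi=\phi^0+\phi^1$, where $\phi^0$ is the Newtonian potential of $e$, extended by zero. Plancherel's theorem gives $\|\nabla\operatorname{div}\phi^0\|\le\|e\|$. The function $\phi^1$ is harmonic with $\|\phi^1\|\le C\|e\|$, and so $|\nabla^2\phi^1|\le C\|e\|$ on $B_{1/2}$. Finally, $\|\nabla\phi\|_{L^{2n/(n-2)}}\le C\|e\|$. By Hölder's inequality,

$$\|e\|^2\le\kappa\big(1+C\|\chi\|_{W^{1,n}}\big)\|e\|^2,$$

where $C$ depends only on $n$. A point has zero $W^{1,n}$-capacity. We can therefore choose $\chi=1$ near the origin with $\kappa(1+C\|\chi\|_{W^{1,n}})<1$. Then $e=0$. $\square$

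The third lemma uses the truncation argument of Křížek and Liu [12], as in [4, Theorem 2.2].

**Lemma 2.7.** *Let $V\in L^2(\Omega;\mathbb R^n)$, and let $b(x,t)$ be measurable in $x$ and uniformly Lipschitz in $t$. Let $\theta,\theta'\in H_0^1(\Omega)$ be scalar functions such that $b(\cdot,\theta)V$ and $b(\cdot,\theta')V$ are square integrable and*

$$-\operatorname{div}[\nabla\theta+b(x,\theta)V]\le-\operatorname{div}[\nabla\theta'+b(x,\theta')V].$$

*Then $\theta\le\theta'$.*

*Proof.* Test with $z_\varepsilon=\min\{\varepsilon,(\theta-\theta')^+\}$. This gives $\|\nabla z_\varepsilon\|\le C\varepsilon\|V\|_{L^2(\{0<\theta-\theta'<\varepsilon\})}$. By Poincaré's inequality, $|\{\theta-\theta'\ge\varepsilon\}|\le\varepsilon^{-2}\|z_\varepsilon\|^2\to0$ as $\varepsilon\to0$. $\square$

*Proof of Theorem 2.4.*

*Step 1: The system.* Let $\hat\ell\in C_c^\infty(\mathbb R^{n^3};\mathbb R^n)$ agree with $\ell$ on a ball about the origin that contains $\mathcal M$. Put

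$$V(w)=\frac K{n-1}\,\hat\ell(w)\operatorname{div}[\ell(w)].$$

This vector field is linear in $\nabla w$, and $V(P(\omega))=K\omega/r=-\nabla s$.

Choose $b_0,b_1,b_2\in C_c^\infty(\mathbb R)$ such that $b_0(t)=t$ for $|t|\le2$, $b_1(t)=b_2(t)=0$ for $t\le0$, and

$$b_1(t)=-t^2e^{-1/t},\qquad b_2(t)=e^{-1/t}\big(\cos\tfrac1t-\sin\tfrac1t\big)\qquad\text{for }0<t\le1.$$

For $y=(w,\theta_1,\theta_2,\theta_3)$, we define $-\operatorname{div}[A(x,y)\nabla y]$ to have the components

$$\begin{cases}c_0E_0(w),\\-\operatorname{div}[\nabla\theta_1+b_1(\theta_1)V(w)],\\-\operatorname{div}[\nabla\theta_2+b_2(\theta_1)V(w)],\\-\operatorname{div}[\nabla\theta_3+b_0(\theta_2)b_0(\theta_3)V(w)].\end{cases}\tag{2.8}$$

The associated quadratic form is at least $c_0(1-\kappa)|\nabla w|^2+|\nabla\theta|^2-C|\nabla w||\nabla\theta|$. Thus $A$ satisfies (A2) if the constant $c_0$ is large.

*Step 2: The reference state.* For $s\ge e$, the functions

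$$\vartheta_1(s)=1/\log s,\qquad\vartheta_2(s)=\sin\log s+\cos\log s$$

satisfy $\vartheta_1'=b_1(\vartheta_1)$ and $\vartheta_2'=b_2(\vartheta_1)$. Let $\zeta$ be a radial cutoff function that equals one on $B_{r_0}$ and is supported in $B_{1/2}$. Define

$$\bar y=\zeta\cdot\big(P(\omega),\vartheta_1(s),\vartheta_2(s),0\big),\qquad f=\operatorname{div}[A(x,\bar y)\nabla\bar y].$$

Then $|\nabla^j\bar y|\le Cr^{-j}$ for $j=0,1,2$, and $\bar y\in H_0^1(\Omega)$.

In $B_{r_0}$, the first line of (2.8) vanishes by Lemma 2.6, and the fluxes in the next two lines are zero. The flux in the last line is zero everywhere. Hence $f\in C_c^\infty(\Omega)$, $f_m=0$, and $E(\bar y)=0$.

*Step 3: Proof of* (i)–(iii). Given $u$, Lemma 2.6 determines $w$. Lemma 2.7 then determines $\theta_1$, $\theta_2$, and $\theta_3$ in turn. Together with Proposition 2.1, this proves (i), and (ii) follows from Step 2.

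Only the last line of (2.8) contains $\theta_3$. Since $\bar\theta_3=0$, its linearized flux is $\nabla z_m+z_m\bar\theta_2V(\bar w)$. The field $\bar\theta_2V(\bar w)$ is radial. In $B_{r_0}$ it equals $-\vartheta_2(s)\nabla s=-\nabla(s\sin\log s)$. This proves (iii).

*Step 4: Closeness in $C^1$ down to a small radius.* Let $u$ be as in (iv), and put $y=y_u$ and $\varepsilon=\|y-\bar y\|$. Comparison with the zero function in Lemma 2.7 gives $\theta_3\ge0$.

We claim that for every $\eta>0$ there is $\delta>0$, independent of $u$, with the following property. If $r=|x|\le r_0$ and $r^{-n}\varepsilon^2\le\delta^2$, then $y$ is of class $C^1$ near $x$, and

$$|y(x)-\bar y(x)|+r|\nabla y(x)-\nabla\bar y(x)|\le\eta.\tag{2.9}$$

Indeed, apply (2.2) on $B_{tr}(x)$ with $t\le1/4$ and $a=\bar y(x)$. Its right-hand side is at most $C(t^2+t^{-n}\delta^2)$. Fix $t$, and then $\delta$, so small that Theorem 2.2 applies. The function $\xi\mapsto(y-\bar y)(x+r\xi)$ then has a gradient that is bounded in $C^{0,1/2}(B_{t/2})$, independently of $x$ and $u$. Its norm in $L^2(B_{t/2})$ is at most $\delta$. After decreasing $\delta$, interpolation gives (2.9).

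Since $|\vartheta_2|\le\sqrt2$, we can fix $\eta$ so small that (2.9) implies

$$0\le\theta_3\le1,\qquad|\theta_2|\le2,\qquad\theta_2V(w)\cdot\omega\ge\big(\vartheta_2(s)-\tfrac12\big)|s'(r)|.\tag{2.10}$$

These inequalities hold for $\rho<r\le r_0$, where $\rho=(\varepsilon/\delta)^{2/n}$.

*Step 5: The hidden constraint.* The states under consideration are bounded in $L^2(\Omega)$. It therefore suffices to prove (2.5) for small $\varepsilon>0$. For $\rho<r<r_0$, the last equation of the system, tested with radial functions, gives

$$-\int_{\partial B_r}\big(\partial_r\theta_3+\theta_3\theta_2V(w)\cdot\omega\big)\,d\mathcal H^{n-1}=\int_{B_r}u_m\,dx\ge0.$$

Let $M(s)$ be the mean value of $\theta_3$ on the sphere with $s(r)=s$. Since $s$ decreases in $r$, (2.10) yields

$$M'(s)\ge\big(\vartheta_2(s)-\tfrac12\big)M(s).\tag{2.11}$$

Consequently $M(s)\exp(s/2-s\sin\log s)$ is nondecreasing for $s(r_0)<s<s(\rho)$.

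There is $s_*\in[e^{-2\pi}s(\rho),s(\rho))$ with $\sin\log s_*=1$, and $s_*>s(r_0/2)$ if $\varepsilon$ is small. As $M(s_*)\le1$, we obtain

$$\int_{\Omega^0}\theta_3\,dx\le Ce^{-s_*/2}\le C\exp\big(-\tfrac12e^{-2\pi}s(\rho)\big).\tag{2.12}$$

By the choice of $K$, the last exponential equals $\rho^{kn/2}=(\varepsilon/\delta)^k$. $\square$

## 3. The control problem.

Let $\alpha,\beta\in\mathbb R^m$ satisfy $\alpha_i<\beta_i$ for all $i$. Since states need not be unique in general, we minimize over pairs:

$$\text{(P)}\qquad\begin{cases}\min J(y,u)=\displaystyle\int_\Omega L(x,y,u)\,dx,\\ y\in H_0^1(\Omega),\quad E(y)=u,\\ \alpha\le u(x)\le\beta\ \text{ for a.e. }x\in\Omega.\end{cases}$$

The integrand is subject to the following hypothesis.

**(A3)** $L$ is measurable in $x$, of class $C^2$ in $(y,u)$, and convex in $u$. The functions $L(\cdot,0,0)$ and $D_{(y,u)}L(\cdot,0,0)$ are bounded. The Hessian $D^2_{(y,u)}L$ is bounded and Lipschitz in $(y,u)$, uniformly in $x$.

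The model case is the tracking functional

$$L(x,y,u)=\tfrac12|y-y_d(x)|^2+\tfrac N2|u|^2,\qquad N>0.\tag{3.1}$$

A feasible pair $(\bar y,\bar u)$ is a *local solution* if it minimizes $J$ among the feasible pairs in some neighborhood in $H_0^1(\Omega)\times L^\infty(\Omega)$.

**Theorem 3.1.** *Under* (A1)–(A3), *problem* (P) *has a solution.*

*Proof.* Feasible pairs exist by Proposition 2.1. Along a subsequence of a minimizing sequence, the controls converge weakly in $L^2(\Omega)$, hence strongly in $H^{-1}(\Omega)$. By the same proposition, we may assume that the states converge in $H_0^1(\Omega)$ and that the limit pair is feasible. It is optimal by the convexity of $L$ in $u$. $\square$

Let $(\bar y,\bar u)$ be feasible with $\Sigma\subset\Omega$. We write $\bar L_y$ and $\bar L_u$ for the derivatives of $L$ at this pair. Local function spaces on $D$ refer to compact subsets of $D$, which may contain $\Gamma$.

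**Definition 3.2.** A pair $(\lambda_0,\varphi)\in[0,\infty)\times L^1_{\rm loc}(D)$ is a *multiplier on $D$* if

$$\int_\Omega\varphi\cdot\mathcal Tz\,dx=\lambda_0\int_\Omega\bar L_y\cdot z\,dx\qquad\forall z\in X(D)\text{ with }\mathcal Tz\in L^\infty(\Omega),\tag{3.2}$$

$$(\lambda_0\bar L_u(x)+\varphi(x))\cdot(v-\bar u(x))\ge0\qquad\forall v\in[\alpha,\beta],\ \text{for a.e. }x\in D.\tag{3.3}$$

For $D=R$ we simply speak of a *multiplier*. It is *nontrivial* if $(\lambda_0,\varphi)\ne(0,0)$.

By convexity, (3.3) says that $\bar u(x)$ minimizes the Hamiltonian

$$v\mapsto\lambda_0L(x,\bar y(x),v)+\varphi(x)\cdot[v-f(x,\bar y(x))]$$

over $[\alpha,\beta]$. The definition imposes nothing at the singular set. In particular, (3.2) holds for every $\varphi\in W_0^{1,1}(\Omega)$ that solves the adjoint system in the sense of distributions on $\Omega\setminus\Sigma$. Each of the usual formulations of Pontryagin's principle thus provides a nontrivial multiplier with $\varphi\in L^1(\Omega)$.

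**Lemma 3.3.** *If (3.2) holds, then $\varphi\in W^{2,p}_{\rm loc}(D)$, $\varphi=0$ on $\Gamma$, and (3.2) holds for all $z\in X(D)$. For each compact $\mathcal K\subset D$ there is a compact $\mathcal K'\subset D$ such that*

$$\|\varphi\|_{W^{2,p}(\mathcal K)}\le C\big(\lambda_0+\|\varphi\|_{L^1(\mathcal K')}\big).$$

*Proof.* Let $\bar O\subset D$, and let $\zeta$ be a cutoff function supported in $O\cup\Gamma$. For $z\in X_O$ with $\mathcal Tz$ bounded, (3.2) gives

$$\int_O\zeta\varphi\cdot(\mathcal T+\Lambda)z\,dx=\int_O\big\{\lambda_0\bar L_y\cdot\zeta z+\varphi\cdot[\Lambda\zeta z+\zeta\mathcal Tz-\mathcal T(\zeta z)]\big\}dx.\tag{3.4}$$

By (2.3), the right-hand side is bounded by $C(\lambda_0+\|\varphi\|_{L^1(O)})\|z\|_{C^1}$. Lemma 2.3(i) then implies $\zeta\varphi\in L^{p'}(O)$. By density, (3.2) and (3.4) extend to all $z$ in $X(D)$ and $X_O$, respectively.

If $\varphi\in L^q(O)$ with $p'\le q<\infty$, the right-hand side of (3.4) defines an element of $W^{-1,q}(O)$. The solution of the transposed problem in $W_0^{1,q}(O)$ satisfies the same identity. It coincides with $\zeta\varphi$, because $\mathcal T+\Lambda$ maps $X_O$ onto $L^p(O)$. Finitely many applications of Sobolev's embedding lead to $\varphi\in W^{1,p}_{\rm loc}(D)$. The right-hand side is then in $L^p(O)$, and one more step finishes the proof. $\square$

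## 4. Pontryagin's principle.

We begin with the main result.

**Theorem 4.1.** *Let $n\ge3$ and $k\ge3$. Consider the system of Theorem 2.4 with the bounds $\alpha=(-1,\dots,-1,0)$ and $\beta=(1,\dots,1)$. There is $y_d\in L^\infty(\Omega)$ such that, for every $N>0$, problem* (P) *with the cost (3.1) has the following properties.*

(i) *Its unique solution is $(\bar y,\bar u)$ with $\bar u=0$, and all feasible controls satisfy*

$$J(y_u,u)\ge J(\bar y,0)+\tfrac14\|y_u-\bar y\|^2+\tfrac N2\|u\|^2.$$

(ii) *Every nontrivial multiplier satisfies $\int_\Omega|x|^k|\varphi|\,dx=\infty$. In particular, there is none with $\varphi\in L^1(\Omega)$.*

(iii) *For $\lambda_0=1$, the adjoint system has a weak solution $\varphi^*\in C^\infty(\bar\Omega)\cap H_0^1(\Omega)$ on all of $\Omega$. It violates (3.3) at every point of $\Omega$.*

*Proof.* (i) Take a radial function $\psi\in C_c^\infty(\Omega^0)$ with $\psi\ge0$ and $\psi\not\equiv0$. Put $y_d=\bar y+\psi\mathbf e_m$. With $\varepsilon=\|y_u-\bar y\|$, we have

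$$J(y_u,u)-J(\bar y,0)=\tfrac12\varepsilon^2-\int_{\Omega^0}\psi\,(y_u)_m\,dx+\tfrac N2\|u\|^2.$$

The number $\varepsilon$ is bounded on the feasible set. By (2.5), the integral is therefore at most $C\|\psi\|_{L^\infty}\varepsilon^2$. It suffices to take $\|\psi\|_{L^\infty}\le1/(4C)$.

(ii) Since $\bar L_u=0$, condition (3.3) means that $\varphi_i=0$ for $i<m$ and $\varphi_m\ge0$. Moreover, $\bar L_y=-\psi\mathbf e_m$. By (2.4) and Lemma 3.3,

$$\operatorname{div}(e^Z\nabla\varphi_m)=\lambda_0e^Z\psi\ \text{ in }\Omega\setminus\{0\},\qquad\varphi_m=0\ \text{ on }\Gamma.\tag{4.1}$$

Let $\Phi(r)\ge0$ be the mean value of $\varphi_m$ on $\partial B_r$, and put $g(r)=r^{n-1}e^{Z(r)}\Phi'(r)$. Then $g'=\lambda_0r^{n-1}e^Z\psi\ge0$, and $g(1)\le0$ because $\Phi(1)=0$. On $(0,r_0/2)$, the function $g$ is thus equal to a constant $-c_1\le0$.

If $c_1=0$, then $g\equiv0$. This gives $\lambda_0=0$ and $\Phi\equiv0$, so that the multiplier is trivial. Hence $c_1>0$, and

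$$\Phi(r)\ge c_1\int_r^{r_0/2}t^{1-n}e^{-Z(t)}dt\qquad\text{for }0<r<r_0/2.\tag{4.2}$$

Choose $r_j\to0$ with $\sin\log s(r_j)=-1$, so that $e^{-Z(r_j)}=r_j^{-K}$. Since $|Z'(t)|\le\sqrt2K/t$ for $t\le r_0$, we have $e^{-Z}\ge cr_j^{-K}$ on $[r_j,2r_j]$. It follows that $\Phi\ge cr_j^{2-n-K}$ on $(0,r_j)$, and

$$\int_{B_{r_j}}|x|^k\varphi_m\,dx\ge c\,r_j^{k+2-K}\to\infty.$$

(iii) Put $\varphi_i^*=0$ for $i<m$, and

$$\varphi_m^*(r)=-\int_r^1t^{1-n}e^{-Z(t)}\int_0^t\varrho^{n-1}e^{Z(\varrho)}\psi(\varrho)\,d\varrho\,dt.$$

This function is smooth and constant near the origin, and it solves (4.1) with $\lambda_0=1$. By Theorem 2.4(iii), $\varphi^*$ is a weak solution of the whole adjoint system. Finally, $\varphi_m^*<0$ in $\Omega$, whereas (3.3) requires $\varphi_m^*\ge0$. $\square$

If the state is allowed to be unbounded, a single system rules out singularities of every finite order.

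**Theorem 4.2.** *Let $n\ge3$ and $\Omega=B_1(0)$. There are a system satisfying* (A2), *for which $E$ is a homeomorphism, and a target $y_d\in L^2(\Omega)\cap C^\infty(\bar\Omega\setminus\{0\})$ with the following properties. With the bounds and the cost of Theorem 4.1, assertions* (i) *and* (iii) *of that theorem hold. The optimal state has the singular set $\{0\}$. For no nontrivial multiplier is $\varphi$ the restriction to $\Omega\setminus\{0\}$ of a distribution on $\Omega$.*

The target is unbounded here. This does not affect Definition 3.2 or Lemma 3.3, which involve only compact subsets of $R$.

*Proof.* We take $y=(w,Y,\theta)\in\mathbb R^{n^3}\times\mathbb R^n\times\mathbb R$ and replace (2.8) by

$$c_0E_0(w),\qquad-c_0\operatorname{div}[\nabla Y+(B(w):\nabla Y)B(w)],\qquad-\operatorname{div}\big[\nabla\theta-b_0(\theta)\nabla[h(Y)]\big].$$

Here $B(w)=(n-2)I+n\,\hat\ell(w)\otimes\hat\ell(w)$. The function $h$ is smooth and radial, with $h(Y)=|Y|\sin\log|Y|$ for $|Y|\ge1$. All its derivatives of positive order are bounded, so that (A2) holds for large $c_0$. Uniqueness follows from Lemma 2.6, the Lax–Milgram theorem, and Lemma 2.7.

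For $w=P(\omega)$, the second operator is that of De Giorgi [8]. It annihilates $xr^{-\gamma}$, where $\gamma\in(1,n/2)$ solves $(n-1)^2(n-2\gamma)^2=\gamma(n-\gamma)$. Put $\bar y=\zeta\cdot(P(\omega),xr^{-\gamma},0)$, and define $f$ as before. Then (2.4) holds with $Z=h(\bar Y)$. For $r\le r_0$ this is again $s\sin\log s$, but now with $s(r)=r^{1-\gamma}$.

We have $|\nabla^j\bar y|\le Cr^{-j\gamma}$ for $j=1,2$. Step 4 of the proof of Theorem 2.4 therefore applies with the length scale $r^\gamma$ in place of $r$. It shows that

$$0\le\theta\le1,\qquad|\partial_r[h(Y)]-Z'(r)|\le\tfrac12|s'(r)|\qquad\text{for }\rho<r\le r_0,$$

where now $\rho=(\varepsilon/\delta)^{2/(n\gamma)}$. Thus (2.11) and (2.12) remain valid. Since $s(\rho)$ is a negative power of $\varepsilon$, (2.5) holds for every $k$.

The proofs of Theorem 4.1(i) and (iii), and that of (4.2), are unchanged. With $r_j$ as before, $\sin\log s\le-1/2$ on an interval $[r_j,(1+c)r_j]$. Hence $\Phi\ge c\exp(cr_j^{1-\gamma})$ on $(0,r_j)$. Let $\eta\ge0$ be a nonzero radial test function supported in $\{1/2<r<1\}$. Then $\int\varphi_m(x)\eta(x/r_j)\,dx$ grows faster than every power of $1/r_j$. This is impossible for a distribution, which has finite order near the origin. $\square$

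In both examples the adjoint state is lost only at the singular point. We now show that this reflects a general fact. We impose the following condition on the pair $(\bar y,\bar u)$.

**(A4)** There is an open set $U$ with $\Sigma\subset U$ and $\bar U\subset\Omega$ that has the following property. For each point of $\bar U\setminus\Sigma$ there are $\sigma\in\{-1,1\}^m$ and $\delta>0$ such that $\alpha\le\bar u+\delta\sigma\le\beta$ a.e. in a neighborhood of that point.

The condition is void if $\Sigma=\emptyset$. It holds if $\Sigma\subset\Omega$ and $\bar u$ is continuous at the regular points near $\Sigma$. For the cost (3.1), this continuity is also necessary for the existence of a multiplier with $\lambda_0=1$, because (3.3) then gives $\bar u=\operatorname{Proj}_{[\alpha,\beta]}(-\varphi/N)$.

**Theorem 4.3.** *Assume* (A1)–(A3), *and let $(\bar y,\bar u)$ be a local solution of* (P) *that satisfies* (A4). *Then there is a nontrivial multiplier $(\lambda_0,\varphi)$ with $\varphi\in W^{2,p}_{\rm loc}(\bar\Omega\setminus\Sigma)$ and $\varphi=0$ on $\Gamma$.*

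We construct multipliers on an exhaustion of $R$. To keep their mass from escaping to $\Sigma$, we use an inequality of Harnack type. Its proof requires no maximum principle.

**Lemma 4.4.** *Assume* (A4), *and let $D$ be connected with $\bar\Omega\setminus U\subset D$. For every compact $\mathcal K\subset D$ there is $C$ such that all multipliers on $D$ satisfy*

$$\|\varphi\|_{L^1(\mathcal K)}\le C\big(\lambda_0+\|\varphi\|_{L^1(\Omega\setminus U)}\big).\tag{4.3}$$

*Proof.* Let $G$ be the set of points of $D$ that have a neighborhood on which an estimate of the form (4.3) holds. It is relatively open and contains $\bar\Omega\setminus\bar U$. It suffices to show that it is closed in $D$.

Let $x_1\in D\cap\bar U$ belong to the closure of $G$. Choose $x_0\in G$ and a ball $B=B_\rho(x_0)$ that contains $x_1$, such that $\bar B\subset D\cap\Omega$ and one pair $\sigma,\delta$ from (A4) works on $B$. Choose a smaller concentric ball $B'$ on which the estimate holds. By (3.3), $\sigma_i\varphi_i\ge-C\lambda_0$ in $B$ for each $i$.

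Put $\eta=\rho^2-|x-x_0|^2$. The field $\frac32\bar A[\nabla\eta]^{-1}\sigma$ is continuous on $\bar B\setminus B'$. By Lemma 2.3(ii), it can be approximated there uniformly by some $e\in X(D)$ with $\mathcal Te$ bounded. We may therefore suppose that

$$\sigma_i(\bar A[\nabla\eta]e)_i\ge1\quad\text{on }B\setminus B',\qquad1\le i\le m.$$

For integers $l\ge3$, (2.3) gives

$$h:=-\mathcal T\big((\eta^+)^le\big)=l(l-1)(\eta^+)^{l-2}\big(\bar A[\nabla\eta]e+O(1/l)\big),$$

uniformly on $B$. Fix $l$ so large that $\sigma_ih_i\ge\eta^{l-2}$ on $B\setminus B'$ for all $i$. On this set, $\varphi_ih_i\ge(|\varphi_i|-C\lambda_0)|h_i|$. On the other hand, (3.2) gives $\int_B\varphi\cdot h\,dx\le C\lambda_0$. Since $h$ is bounded,

$$\int_{B\setminus B'}\eta^{l-2}|\varphi|\,dx\le C\Big(\lambda_0+\int_{B'}|\varphi|\,dx\Big).$$

Hence $x_1\in G$. $\square$

*Proof of Theorem 4.3.* Let $\mathcal K\subset R$ be compact and connected, and let it contain $\bar\Omega\setminus U$. Such sets exhaust $R$. By Sard's theorem, there is $\eta\in C^\infty(\bar\Omega)$ that is positive on $\mathcal K$, is negative on $\Sigma$, and has zero as a regular value.

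Let $D$ be the component of $\{\eta>0\}$ that contains $\mathcal K$. Its inner boundary $\Gamma_D=\bar D\setminus D$ is a compact, possibly empty, subset of $U\setminus\Sigma$. Put $\zeta=\eta^2$ on $D$ and $\zeta=0$ elsewhere, so that $\zeta\in C^{1,1}(\bar\Omega)$. Choose $O$ with $\bar D\subset O\cup\Gamma$, and choose $\Lambda$ as in Lemma 2.3.

*Step 1: Variations with bounded controls.* For $z\in X_O$, the function $\bar y+\zeta z$ is a state for the control $\bar u+\mathcal F(z)$, where $\mathcal F(z)=E(\bar y+\zeta z)-E(\bar y)\in L^p(\Omega)$ vanishes outside $\bar D$. In general $\mathcal F(z)$ is unbounded, even for smooth $z$, because $\nabla^2\bar y$ may be unbounded. We therefore change variables.

Expanding the divergence, we write $\mathcal F(z)=\zeta\mathcal P(z)+\mathcal R(z)$, with

$$\mathcal P(z)=-A^{ij}(x,\bar y+\zeta z)\partial_{ij}z-\Big(\int_0^1A_y^{ij}(x,\bar y+t\zeta z)z\,dt\Big)\partial_{ij}\bar y.$$

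The remainder $\mathcal R$ contains no second derivatives of $z$ or $\bar y$. It is of class $C^1$ from $X_O$ to $L^\infty(O)$. The map $\mathcal P$ is of class $C^1$ from $X_O$ to $L^p(O)$, and $\mathcal N=\mathcal T+\Lambda-\mathcal P'(0)$ is a first-order operator with bounded coefficients.

By the inverse function theorem, the equation $\mathcal P(z)+\mathcal Nz=h$ defines a $C^1$ map $h\mapsto z(h)\in X_O$ near $0\in L^p(O)$. It satisfies $z(0)=0$ and $z'(0)=(\mathcal T+\Lambda)^{-1}$. The map

$$\mathcal G(h):=\mathcal F(z(h))=\zeta\big(h-\mathcal Nz(h)\big)+\mathcal R(z(h))$$

is then of class $C^1$ from a neighborhood of zero in $L^\infty(O)$ to $L^\infty(D)$. Its derivative is $\mathcal G'(0)h=\mathcal T(\zeta z'(0)h)$.

*Step 2: Separation.* Put $j(h)=J(\bar y+\zeta z(h),\bar u+\mathcal G(h))$. The convex set $\mathcal C=\{u\in L^\infty(D):\alpha\le u\le\beta\}$ has interior points. No $h$ satisfies both $j'(0)h<0$ and $\bar u+\mathcal G'(0)h\in\operatorname{int}\mathcal C$. Otherwise, $th$ would yield a feasible pair of lower cost for small $t>0$.

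We separate the range of $(j'(0),\mathcal G'(0))$ from the open convex set $(-\infty,0)\times(\operatorname{int}\mathcal C-\bar u)$. This gives $\lambda_0\ge0$ and $\nu\in L^\infty(D)^*$, not both zero, with $\lambda_0j'(0)+\nu\circ\mathcal G'(0)=0$ and $\langle\nu,u-\bar u\rangle\le0$ on $\mathcal C$. For $\mu=-\nu-\lambda_0\bar L_u$ we obtain

$$\langle\mu,\mathcal T(\zeta z)\rangle=\lambda_0\int_D\bar L_y\cdot\zeta z\,dx\qquad\forall z\in X_O\text{ with }\mathcal Tz\in L^\infty(O),\tag{4.4}$$

$$\langle\mu+\lambda_0\bar L_u,u-\bar u\rangle\ge0\qquad\forall u\in\mathcal C.\tag{4.5}$$

Insert $z=(\mathcal T+\Lambda)^{-1}h$, with $h$ bounded, into (4.4). By (2.3),

$$|\langle\mu,\zeta h\rangle|\le C\|z\|_{C^1}\le C\|h\|_{L^p}.$$

Thus there is $\varphi\in L^{p'}_{\rm loc}(D)$ that represents $\mu$ on all bounded functions vanishing near $\Gamma_D$. If $z$ is a test function in (3.2), then $z/\zeta$ is admissible in (4.4). Together with (4.5), this shows that $(\lambda_0,\varphi)$ is a multiplier on $D$.

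*Step 3: Nontriviality on $D$.* Suppose that $\lambda_0=0$ and $\varphi=0$. Then $\mu$ annihilates every bounded function that tends to zero uniformly at $\Gamma_D$. In particular, $|\langle\mu,h\rangle|\le C\max_{\Gamma_D}|h|$ for $h\in C(\bar D)$.

For $z$ as in (4.4), formula (2.3) gives $\mathcal T(\zeta z)=-2\bar A[\nabla\eta]z+O(\eta)$ on $D$. Hence $\langle\mu,\bar A[\nabla\eta]z\rangle=0$. These functions $z$ are dense in $X_O$, so their restrictions are dense in $C(\Gamma_D)$. Since $\bar A[\nabla\eta]$ is invertible on $\Gamma_D$, the functional $\mu$ annihilates $C(\bar D)$.

Now let $\xi$ be continuous with $0\le\xi\le1$, and let it be supported in one of the neighborhoods from (A4). For every measurable $h$ with $|h_i|\le1$, the function $\bar u+\frac\delta2\xi(\sigma+h)$ belongs to $\mathcal C$. Since $\langle\mu,\xi\sigma\rangle=0$, (4.5) gives $\langle\mu,\xi h\rangle\ge0$. Replacing $h$ by $-h$, we get equality. A partition of unity near $\Gamma_D$ shows that $\mu=0$. This contradicts $(\lambda_0,\nu)\ne0$.

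*Step 4: Passage to the limit.* We now have nontrivial multipliers $(\lambda_{0,j},\varphi_j)$ on connected sets $D_j$ that exhaust $R$, with $\bar D_j\subset D_{j+1}$. By Lemma 4.4, the number $\lambda_{0,j}+\|\varphi_j\|_{L^1(\Omega\setminus U)}$ is positive. We normalize it to one.

For $j\ge i$, these pairs are multipliers on $D_i$. Lemmas 4.4 and 3.3 therefore bound $\varphi_j$ in $W^{2,p}$ on each compact subset of $R$. A subsequence converges uniformly on these subsets, among which is $\bar\Omega\setminus U$. The limit satisfies (3.2), (3.3), and the normalization. $\square$

**Corollary 4.5.** *Assume* (A1)–(A3). *Every local solution with a continuous state has a nontrivial multiplier with $\varphi\in W^{2,p}(\Omega)\cap W_0^{1,p}(\Omega)$. For $n=2$, this applies to all local solutions. If, in addition, $\mathcal T$ is injective on $H_0^1(\Omega)$, one can take $\lambda_0=1$.*

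*Proof.* Apply Theorem 4.3 with $\Sigma=U=\emptyset$. If $\mathcal T$ is injective, it maps $X(\bar\Omega)$ onto $L^p(\Omega)$ by Lemma 2.3 and Fredholm theory. Then $\lambda_0=0$ would imply $\varphi=0$. $\square$

*Remark 4.6.* The problem of Theorem 4.1 satisfies (A1)–(A4). Hence the conclusion of Theorem 4.3 cannot be improved to integrability of $\varphi$, even after multiplication by a prescribed power of the distance to $\Sigma$. We do not know whether (A4) can be omitted.

## 5. Second-order optimality conditions.

Let $(\bar y,\bar u)$ be feasible, let $(1,\bar\varphi)$ be a multiplier, and put $\bar d=\bar L_u+\bar\varphi$. The second variation of the Lagrangian $J(y,u)-\langle E(y)-u,\bar\varphi\rangle$ is

$$Q(z,v)=\int_\Omega\Big\{D^2_{(y,u)}L\,(z,v)^2-\bar\varphi\cdot f_{yy}z^2-\big[2(A_yz)\nabla z+(A_{yy}z^2)\nabla\bar y\big]:\nabla\bar\varphi\Big\}dx,$$

where all derivatives are evaluated at $(\bar y,\bar u)$. The critical cone $C_{\bar y,\bar u}$ consists of the pairs $(z,v)\in H_0^1(\Omega)\times L^2(\Omega)$ with $\mathcal Tz=v$ such that, for each $i$,

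$$v_i\ge0\ \text{ where }\bar u_i=\alpha_i,\qquad v_i\le0\ \text{ where }\bar u_i=\beta_i,\qquad v_i=0\ \text{ where }\bar d_i\ne0.$$

We consider the following sufficient condition, modeled on [4, (5.7)]:

$$Q(z,v)>0\quad\forall(z,v)\in C_{\bar y,\bar u}\setminus\{0\},\qquad\bar L_{uu}\ge\nu_0I\ \text{ a.e. in }\Omega\text{ for some }\nu_0>0.\tag{5.1}$$

At continuous states, the contradiction argument of [4, Theorem 5.2] can be adapted.

**Theorem 5.1.** *Assume* (A1)–(A3). *Let $\bar y$ be continuous on $\bar\Omega$, which is automatic for $n=2$, and let $(1,\bar\varphi)$ be a multiplier.*

(i) *If $(\bar y,\bar u)$ is a local solution and $\mathcal T$ is injective on $H_0^1(\Omega)$, then $Q\ge0$ on $C_{\bar y,\bar u}$.*

(ii) *If (5.1) holds, there are $\varepsilon,\delta>0$ such that all feasible pairs with $\|y-\bar y\|+\|u-\bar u\|_{L^\infty}\le\varepsilon$ satisfy*

$$J(y,u)\ge J(\bar y,\bar u)+\delta\big(\|y-\bar y\|^2+\|u-\bar u\|^2\big).$$

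*Proof.* Both $\bar y$ and $\bar\varphi$ belong to $C^1(\bar\Omega)$. Let $(\bar y+e,\bar u+h)$ be feasible, with $e$ bounded. Taylor expansion of the Lagrangian and the adjoint system give

$$J(\bar y+e,\bar u+h)-J(\bar y,\bar u)=\int_\Omega\bar d\cdot h\,dx+\tfrac12Q(e,h)+O\Big(\|(e,h)\|_{L^\infty}\big(\|e\|_{H^1}^2+\|h\|^2\big)\Big).\tag{5.2}$$

(i) By Fredholm theory, $\mathcal T$ is an isomorphism from $X(\bar\Omega)$ onto $L^p(\Omega)$ and from $H_0^1(\Omega)$ onto $H^{-1}(\Omega)$. Let $(z,v)$ be critical, and suppose first that $v$ is bounded and $\bar u+tv$ is feasible for small $t>0$. The inverse function theorem gives states $\bar y+tz+o(t)$ in $W^{2,p}(\Omega)$. Then (5.2) yields $Q(z,v)\ge0$.

A general critical $v$ is the limit in $L^2(\Omega)$ of such directions. Indeed, truncate $v_i$ at the levels $\pm j$, and set it equal to zero where the distance from $\bar u_i$ to $\{\alpha_i,\beta_i\}$ lies in $(0,1/j)$.

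(ii) Suppose that the assertion fails along feasible pairs $(y_j,u_j)$ with $\varepsilon=\delta=1/j$. Since $\bar y$ is Lipschitz and vanishes on $\Gamma$, (2.2) shows that Theorem 2.2 applies to $y_j$ for all large $j$, with one fixed radius and at all points of $\bar\Omega$. Hence $y_j\to\bar y$ in $C^1(\bar\Omega)$.

Put $\rho_j^2=\|y_j-\bar y\|^2+\|u_j-\bar u\|^2$ and $(z_j,v_j)=(y_j-\bar y,u_j-\bar u)/\rho_j$. Testing the difference of the state equations with $y_j-\bar y$ shows that $\{z_j\}$ is bounded in $H_0^1(\Omega)$. For a subsequence, $(z_j,v_j)\rightharpoonup(z,v)$ in $H_0^1(\Omega)\times L^2(\Omega)$, and $\mathcal Tz=v$. By (5.2),

$$\frac1{\rho_j}\int_\Omega\bar d\cdot v_j\,dx+\tfrac12Q(z_j,v_j)\le o(1).$$

Each summand of $\bar d\cdot v_j$ is nonnegative by (3.3), and $Q(z_j,v_j)$ is bounded. It follows that $(z,v)\in C_{\bar y,\bar u}$ and $\limsup Q(z_j,v_j)\le0$.

The term $\int\bar L_{uu}v\cdot v\,dx$ is weakly lower semicontinuous, and the remaining terms of $Q$ are weakly sequentially continuous. Thus $Q(z,v)\le0$, and $(z,v)=0$ by (5.1). But then $\|z_j\|\to0$ and $\nu_0\limsup\|v_j\|^2\le0$. This contradicts $\|z_j\|^2+\|v_j\|^2=1$. $\square$

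Continuity of the state cannot be weakened to boundedness in (ii).

**Theorem 5.2.** *Let $n\ge3$. Consider the system of Theorem 2.4 with $k=3$, the bounds $\beta=-\alpha=(1,\dots,1)$, and*

$$L(x,y,u)=\frac12\sum_{i<m}|y_i-\bar y_i(x)|^2-\frac{y_m^4}{1+y_m^2}+\frac N2|u|^2,\qquad N>0.$$

*Then* (A3) *holds, $(\bar y,0)$ has the multiplier $(1,0)$, and (5.1) is satisfied. In fact, $Q(z,v)\ge N\|v\|^2$ for all $(z,v)$. Nevertheless, $(\bar y,0)$ is not a local solution. For the constant controls $u_t=t\mathbf e_m$ and small $t>0$,*

$$J(y_{u_t},u_t)\le J(\bar y,0)-ct^{4/3}.$$

*Proof.* The integrand satisfies (A3), and $\bar L_y=\bar L_u=0$. So $(1,0)$ is a multiplier, and

$$Q(z,v)=\sum_{i<m}\|z_i\|^2+N\|v\|^2.$$

By Theorem 2.4(ii) and Hardy's inequality, $\mathcal T$ is bounded from $H_0^1(\Omega)$ to $H^{-1}(\Omega)$, so that the critical cone is well defined. If a critical pair satisfies $Q(z,v)=0$, then $v=0$, $z_i=0$ for $i<m$, and $\operatorname{div}[\nabla z_m-z_m\nabla Z]=0$. Lemma 2.7, with $b(x,t)=t$ and $V=-\nabla Z$, gives $z_m=0$. This proves (5.1).

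By Theorem 2.4, $y_{u_t}=\bar y+\theta_t\mathbf e_m$ with $\theta_t\ge0$, and $\theta_t\to0$ in $H_0^1(\Omega)$. Test the last equation of the system with a function $\psi\in C_c^\infty(\Omega^0)$ of integral one. Since $|b_0(\theta_t)|\le C\theta_t$, (2.5) yields

$$t=\int_{\Omega^0}\big\{-\theta_t\Delta\psi-b_0(\theta_t)\nabla Z\cdot\nabla\psi\big\}dx\le C\int_{\Omega^0}\theta_t\,dx\le C\|\theta_t\|^3.$$

The function $\varrho\mapsto\varrho^2/(1+\varrho)$ is convex on $[0,\infty)$. For small $t$, Jensen's inequality therefore gives

$$\int_\Omega\frac{\theta_t^4}{1+\theta_t^2}\,dx\ge c\|\theta_t\|^4\ge ct^{4/3}.$$

The control cost is of order $t^2$, and the assertion follows. $\square$
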